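\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title{Path Length and Depth: A Short Convergence Proof of Layer-wise Training for Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layer-wise training changes one weight matrix of a neural network at each iteration. For deep linear networks with the square loss, Shin gave a general convergence bound for block coordinate gradient descent (BCGD), its optimal learning rate, and a linear rate per iteration that does not deteriorate with depth. We give a short, self-contained proof of these results. The general bound comes from estimating one quadratic form. The depth-independent rate comes from bounding the length of every step by the decrease it produces in the error. The proof needs no reduction of the width, no singular value margin for the target, and no radius tuned to the depth. It applies to any order of updates, improves the rate under a weaker initial condition, and avoids an invalid estimate in the original argument.
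\end{abstract}

\noindent\textbf{Keywords:} deep linear networks; block coordinate gradient descent; path length.

\noindent\textbf{Mathematics Subject Classification:} 65K05, 65F10, 90C26.

\section{Introduction}

The loss of a deep neural network is not convex, so the convergence of gradient methods calls for an explanation. Deep linear networks isolate the part of the difficulty that is due to depth. For these networks, gradient descent (GD) is known to converge under suitable assumptions from approximately balanced weights \cite{ACGH}, and from wide Gaussian or orthogonal weights \cite{DH,HXP}. For the identity initialization, \cite{BHL} assumes a small initial loss and shows that each of the $L$ layers moves by only $O(1/L)$. Related results for residual networks appear in \cite{ZLG,MC}.

Block coordinate methods update the layers one at a time \cite{ZLLY,Akiyama}. Shin \cite{Shin} studied the version in which each update is a gradient step, called block coordinate gradient descent (BCGD). His main convergence result consists of the first two theorems in \cite[Section~3.1]{Shin}.\footnote{Section and appendix references are to the arXiv version. The other results of \cite{Shin}, on width, scalar outputs, general convex losses and stochastic updates, are neither used nor reproved here.} The first bounds the error by a product of contraction factors and identifies the optimal learning rate. The second states that these factors stay away from $1$, uniformly in the depth, if an orthogonal-like initialization is close enough to the optimum.

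The only earlier argument we know for these theorems is the original one. For the first theorem, \cite[Appendix~D]{Shin} diagonalizes two matrices at each iteration, adapts both eigenbases to the relevant subspaces, and follows the error entry by entry. For the second, \cite[Appendix~E]{Shin} invokes a separate theorem on width and maintains a lower bound on the singular values of the network output. It then sums a geometric series for each layer and optimizes a radius of order $1/L$. One inequality in that summation is reversed, and the resulting bound on individual layers is false; see Section~\ref{sec:example}.

In this paper, we prove both theorems at full strength by a shorter route. A two-sided bound on one quadratic form replaces the eigenbases, and it treats rank-deficient matrices at no extra cost. The Cauchy--Schwarz inequality then shows that \emph{the length of a step is controlled by the decrease in the norm of the error}. These decreases telescope, so all the layers together travel a distance of at most $1/4$. Products of layers therefore change by at most $e^{1/4}-1$, whatever the depth.

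The ingredients have a history. The error recursion and the invariance of the subspace $K$ below are observed in \cite{Shin}. The contraction estimate and the line search are the classical ones for Richardson iteration and steepest descent \cite{Saad}, and \cite{DH} uses a similar spectral bound, in Kronecker form, for GD. Bounding a trajectory by the decrease of its objective goes back to {\L}ojasiewicz \cite{Loj}; see \cite{GBR} for bounds for GD. The potential that we use, path length plus a multiple of the residual norm, follows Oymak and Soltanolkotabi \cite{OS}. Their Theorem~2.1 gives, for GD, a bound of the type in Lemma~\ref{lem:step} with an extra factor $1/4$, which they improve by reducing the learning rate. Our observation is that a block step loses no such factor even at the full learning rate, and that the summed path length is the right quantity for controlling a deep product. Everything we use is proved below.

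Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:analysis} states the results. Section~\ref{sec:example} works out a scalar example. The proofs are collected in the appendices.

\section{Setup and Preliminary}\label{sec:setup}

A linear network of depth $L$ has weights $W_j\in\R^{n_j\times n_{j-1}}$, $1\le j\le L$. We write $W_{i:j}=W_iW_{i-1}\cdots W_j$, with an empty product equal to $I$. The network computes $x\mapsto Wx$, where $W=W_{L:1}$.

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $d$-th largest singular value of $M$ is $\sigma_d(M)$, which is zero for $d>\rank M$, and $\kappa_d(M)=\|M\|/\sigma_d(M)$. When $d$ is the smaller dimension of $M$, these are written $\sigma_{\min}(M)$ and $\kappa(M)$. The symbol $\preceq$ denotes the usual order on self-adjoint operators.

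\subsection{Global minimum of $L_2$ loss}

For data $X\in\R^{n_0\times m}$ and $Y\in\R^{n_L\times m}$, let $\cL(W)=\frac12\|WX-Y\|_F^2$ and $W^*=YX^\dagger$. The rows of $W^*X$ are the orthogonal projections of the rows of $Y$ onto the row space of $X$. Hence
\begin{equation}\label{eq:pyth}
\cL(W)-\cL(W^*)=\tfrac12\|(W-W^*)X\|_F^2 .
\end{equation}

\subsection{Block Coordinate Gradient Descent}

Iteration $t=0,1,\dots$ updates a single layer $i_t$. The sequence $(i_t)$ is arbitrary. The ascending and descending BCGD of \cite{Shin} repeat the orders $1,\dots,L$ and $L,\dots,1$, so that $k$ sweeps are $T=kL$ iterations. Put
\[
A_t=W^{(t)}_{L:(i_t+1)},\qquad B_t=W^{(t)}_{(i_t-1):1}X,\qquad \Delta_t=(W^{(t)}-W^*)X .
\]
Since $\Delta_t=A_tW^{(t)}_{i_t}B_t-W^*X$, equation \eqref{eq:pyth} shows that the gradient of $\cL$ in layer $i_t$ is $G_t=A_t^T\Delta_tB_t^T$. An iteration with learning rate $\eta_t$ therefore reads
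\begin{equation}\label{eq:bcgd}
W^{(t+1)}_{i_t}=W^{(t)}_{i_t}-\eta_tG_t,\qquad \Delta_{t+1}=\Delta_t-\eta_tA_tG_tB_t .
\end{equation}

\subsection{Initialization}

Let $d=\max\{n_0,n_L\}$ and suppose that $n_j\ge d$ for $1\le j<L$. The \emph{orth-identity initialization} of \cite{Shin} chooses an orthogonal matrix $Q_j$ of size $\min\{n_j,n_{j-1},d\}$, extends it to $\operatorname{diag}(Q_j,I)$ of size $\min\{n_j,n_{j-1}\}$, and pads the result with zeros to obtain $W_j^{(0)}$. For $L\ge2$, the matrices $W_1^{(0)}$ and $(W_L^{(0)})^T$ are thus isometries into the first $d$ coordinates, on which the middle layers and their transposes act orthogonally. Consequently, for $1\le i\le L$,
\begin{equation}\label{eq:init}
\|W_i^{(0)}\|\le1,\qquad
W^{(0)}_{(i-1):1}\ \text{ and }\ \bigl(W^{(0)}_{L:(i+1)}\bigr)^T\ \text{ have orthonormal columns.}
\end{equation}
This also holds for $L=1$, and it is the only property of the initialization that we use.

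\section{Convergence Analysis}\label{sec:analysis}

\subsection{Convergence of BCGD}

We begin with arbitrary widths and arbitrary initial weights. Let $K\subset\R^{n_L}$ be any subspace containing $\range(W_L^{(0)})$ and $\range(W^*)$. Put $r=\dim K$ and $r_x=\rank X$. We assume $r,r_x\ge1$, since otherwise the error is identically zero. Define
\[
\alpha_t=\sigma_r(A_t)\,\sigma_{r_x}(B_t),\qquad \beta_t=\|A_t\|\,\|B_t\|,
\]
so that $\beta_t/\alpha_t=\kappa_r(A_t)\kappa_{r_x}(B_t)$. The learning rates and contraction factors of \cite{Shin} are
\begin{equation}\label{eq:rate}
\eta_t=\frac{\eta}{\beta_t^2},\qquad
\gamma_t=\max\Bigl\{1-\eta\frac{\alpha_t^2}{\beta_t^2},\ \eta-1\Bigr\}.
\end{equation}
If $\beta_t=0$, the gradient vanishes and we set $\eta_t=0$ and $\gamma_t=1$.

\begin{theorem}[Shin's general convergence theorem]\label{thm:general}
Let $T\ge0$.
\begin{enumerate}
\item[(a)] For $0<\eta<2$, BCGD with the learning rates \eqref{eq:rate} satisfies
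\[
\cL(W^{(T)})-\cL(W^*)\le\bigl(\cL(W^{(0)})-\cL(W^*)\bigr)\prod_{t=0}^{T-1}\gamma_t^2 .
\]
\item[(b)] The loss of the next iterate is minimized by the learning rate
\begin{equation}\label{eq:opt}
\eta_t^{\mathrm{opt}}=\frac{\|G_t\|_F^2}{\|A_tG_tB_t\|_F^2}.
\end{equation}
If this rate is used at every iteration, then
\[
\|W^{(T)}X-Y\|_F^2=\|W^{(0)}X-Y\|_F^2-\sum_{t=0}^{T-1}\frac{\|G_t\|_F^4}{\|A_tG_tB_t\|_F^2}.
\]
Both quotients are read as $0$ when $G_t=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

In \cite{Shin}, the symbol $\cL$ stands for the square loss both with and without the factor $\frac12$. We have written out the norms in (b) to fix the normalization.

For $\eta\le1$, the same estimate also controls how far the weights move.

\begin{lemma}\label{lem:step}
With the learning rates \eqref{eq:rate} and $0<\eta\le1$, every iteration satisfies
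\[
\alpha_t\,\|\eta_tG_t\|_F\le\|\Delta_t\|_F-\|\Delta_{t+1}\|_F .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\subsection{Convergence of BCGD from the orth-identity initialization}

Summing Lemma~\ref{lem:step} gives a rate in which neither the depth nor the widths appear.

\begin{theorem}\label{thm:uniform}
Let $X$ have full row rank. Suppose that the initial weights satisfy \eqref{eq:init} and
\begin{equation}\label{eq:small}
\|\Delta_0\|_F\le\tfrac16\,\sigma_{\min}(X).
\end{equation}
Then BCGD with the learning rates \eqref{eq:rate} and $0<\eta\le1$ satisfies, for every $T\ge0$,
\begin{equation}\label{eq:linear}
\cL(W^{(T)})-\cL(W^*)\le\bigl(\cL(W^{(0)})-\cL(W^*)\bigr)\Bigl(1-\frac{\eta}{4\kappa^2(X)}\Bigr)^{2T}.
\end{equation}
Moreover, $\sum_{t\ge0}\|\eta_tG_t\|_F\le\frac14$, so every weight matrix converges.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:uniform}.
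\end{proof}

Shin's second theorem follows. Its constants play no part in the convergence argument; we only need to check that its hypothesis implies \eqref{eq:small} when $L\ge2$.

\begin{corollary}[Shin's linear convergence theorem]\label{cor:shin}
Let $X$ have full row rank, let $n_j\ge\max\{n_0,n_L\}$ for $1\le j<L$, and use the orth-identity initialization. Define
\begin{gather*}
R_L=\frac{2}{5L-3+\sqrt{(5L-3)^2-4L}},\qquad
h(L)=\frac{LR_L(1-R_L)^{2L-2}}{(1+R_L)^{3L-1}},\\
\tilde\sigma=\frac{\sigma_{\min}(W^*X)}{\|X\|},\qquad
q=\frac{h(L)\,\tilde\sigma}{\kappa^2(X)},\qquad
c=1+\frac{1+\sqrt{1+4q}}{2q},
\end{gather*}
with $c=\infty$ if $\tilde\sigma=0$. Suppose that $\|W^{(0)}-W^*\|_F\le\tilde\sigma/c$. Then $k$ sweeps of BCGD with the learning rates \eqref{eq:rate} and $0<\eta\le1$ give
\[
\cL(W^{(kL)})-\cL(W^*)\le\bigl(\cL(W^{(0)})-\cL(W^*)\bigr)\Bigl(1-\frac{\eta}{5\kappa^2(X)}\Bigr)^{2Lk}.
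\]
The same bound holds with $4$ in place of $5$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:shin}.
\end{proof}

Condition \eqref{eq:small} also covers cases that the corollary misses. For instance, if $n_L>n_0$ and $m>n_0$, then $\tilde\sigma=0$ and the corollary requires $W^{(0)}=W^*$. Theorem~\ref{thm:uniform} still applies to a full neighborhood of targets.

\section{An Example}\label{sec:example}

A scalar network shows why the movement should be summed over the layers. Take $m=1$, $n_j=1$ and $W_j^{(0)}=1$ for all $j$, and let $X=1$, $Y=1+h$ and $\eta=1$, where $h=h(L)$. Then $\tilde\sigma=1+h$, $q=h(1+h)$ and $c=1+1/h$. Thus $|W^{(0)}-W^*|=h=\tilde\sigma/c$, and the hypothesis of Corollary~\ref{cor:shin} holds. The first iteration moves one weight by $h$ and reaches the optimum. In particular, Lemma~\ref{lem:step} holds with equality.

The argument in \cite[Appendix~E]{Shin} asserts that every layer stays within $R_L$ of its initial value. As $L\to\infty$, however, $LR_L\to1/5$ and $h(L)\to1/(5e)$, so the example contradicts this assertion for all large $L$. The cause is the use of $1/(1-\gamma^L)\le1/(L(1-\gamma))$, whereas the opposite inequality holds for $0\le\gamma<1$. Corollary~\ref{cor:shin} shows that the theorem itself is correct.

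\section{Conclusion}

We derived Shin's general convergence bound for BCGD from one quadratic form, and his depth-independent rate from one further inequality and an induction. A single layer may move by an amount that does not shrink with the depth. The total movement of all layers is nevertheless bounded in terms of the initial error, and this keeps the products $A_t$ and $B_t$ well conditioned.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
(a) Let $V$ be the space of $n_L\times m$ matrices with columns in $K$ and rows in $\range(X^T)$. The gradient in the last layer is $(W^{(t)}-W^*)XB_t^T$, whose columns lie in $K$ if those of $W_L^{(t)}$ do. By induction, $\range(W_L^{(t)})\subset K$ and $\Delta_t\in V$ for all $t$.

Fix $t$. We have $\range(B_t^T)\subset\range(X^T)$, and either $\range(A_t)\subset K$ or $A_t=I$. Hence the self-adjoint operator $H:Z\mapsto A_tA_t^TZB_t^TB_t$ maps $V$ to itself.

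If a subspace $U$ of dimension $d$ contains $\range(M)$, then $\|M^Tu\|\ge\sigma_d(M)\|u\|$ for $u\in U$. Indeed, either $\sigma_d(M)=0$, or $U=\range(M)$ and $\sigma_d(M)$ is the least nonzero singular value. Apply this with $M=B_t^T$ to the rows of $Z\in V$, and then with $M=A_t$ to the columns of $ZB_t^T$ (for $A_t=I$ the inequality is trivial). Together with the norm bound, this gives
\begin{equation}\label{eq:form}
\alpha_t^2\|Z\|_F^2\le\|A_t^TZB_t^T\|_F^2=\langle Z,HZ\rangle\le\beta_t^2\|Z\|_F^2,\qquad Z\in V.
\end{equation}
By \eqref{eq:bcgd}, $\Delta_{t+1}=P\Delta_t$ with $P=I-\eta_tH$. If $\beta_t=0$, then $P=I$. Otherwise, \eqref{eq:form} says that
\begin{equation}\label{eq:P}
(1-\eta)I\preceq P\preceq\bigl(1-\eta\alpha_t^2/\beta_t^2\bigr)I\qquad\text{on }V.
\end{equation}
In both cases $\|\Delta_{t+1}\|_F\le\gamma_t\|\Delta_t\|_F$, and (a) follows from \eqref{eq:pyth}.

(b) We have $\langle\Delta_t,A_tG_tB_t\rangle=\|G_t\|_F^2$. Thus $A_tG_tB_t\ne0$ unless $G_t=0$, and for any $\eta_t$,
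\[
\|\Delta_{t+1}\|_F^2=\|\Delta_t\|_F^2-2\eta_t\|G_t\|_F^2+\eta_t^2\|A_tG_tB_t\|_F^2 .
\]
This quadratic in $\eta_t$ is minimized at \eqref{eq:opt}, where the decrease is $\|G_t\|_F^4/\|A_tG_tB_t\|_F^2$. Sum over $t$ and use \eqref{eq:pyth}.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
We may assume $\beta_t>0$. Since $\eta\le1$, we have $\gamma_t=1-\eta_t\alpha_t^2\in[0,1]$, and \eqref{eq:P} gives $0\preceq P\preceq\gamma_tI$ on $V$. Hence $P^2\preceq\gamma_tP$ there. Put $p=\langle\Delta_t,P\Delta_t\rangle=\|\Delta_t\|_F^2-\eta_t\|G_t\|_F^2$. Then
\[
\|\Delta_{t+1}\|_F+\alpha_t\|\eta_tG_t\|_F
\le\sqrt{\gamma_t}\,\sqrt{p}+\sqrt{1-\gamma_t}\,\sqrt{\|\Delta_t\|_F^2-p}
\le\|\Delta_t\|_F ,
\]
where the last step is the Cauchy--Schwarz inequality in $\R^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\begin{proof}
Take $K=\R^{n_L}$, so that $r=n_L$ and $r_x=n_0$. Let $\sigma=\sigma_{\min}(X)$, and let $S_t=\sum_{s<t}\|\eta_sG_s\|_F$ be the path length. We prove by induction that
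\begin{equation}\label{eq:inv}
S_t+\frac{3}{2\sigma}\|\Delta_t\|_F\le\frac14 .
\end{equation}
For $t=0$, this is \eqref{eq:small}. Assume it for $t$. The distances $d_j=\|W_j^{(t)}-W_j^{(0)}\|$ then satisfy $\sum_jd_j\le S_t\le\frac14$. With $i=i_t$, put
\[
a=\bigl\|W^{(t)}_{L:(i+1)}-W^{(0)}_{L:(i+1)}\bigr\|,\qquad
b=\bigl\|W^{(t)}_{(i-1):1}-W^{(0)}_{(i-1):1}\bigr\| .
\]
Expanding the products about the initial weights, which have norm at most $1$, gives $1+a\le\prod_{j>i}(1+d_j)$ and $1+b\le\prod_{j<i}(1+d_j)$. Therefore $(1+a)(1+b)\le e^{1/4}\le\frac43$, and in particular $a+b\le\frac13$. By \eqref{eq:init} and the triangle inequality,
\begin{equation}\label{eq:cond}
\alpha_t\ge(1-a)(1-b)\,\sigma\ge\tfrac23\sigma,\qquad
\beta_t\le(1+a)(1+b)\|X\|\le\tfrac43\|X\| .
\end{equation}
Lemma~\ref{lem:step} now gives $S_{t+1}-S_t\le\frac{3}{2\sigma}(\|\Delta_t\|_F-\|\Delta_{t+1}\|_F)$, which proves \eqref{eq:inv} for $t+1$.

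Thus $S_t\le\frac14$ and \eqref{eq:cond} hold for all $t$. It follows that $\gamma_t\le1-\eta/(4\kappa^2(X))$, and Theorem~\ref{thm:general}(a) yields \eqref{eq:linear}.
\end{proof}

\begin{remark}
The same induction covers the optimal learning rate \eqref{eq:opt}. For that rate, \eqref{eq:form} gives
\[
\alpha_t\|\Delta_t\|_F\|\eta_tG_t\|_F\le\eta_t\|G_t\|_F^2
=\|\Delta_t\|_F^2-\|\Delta_{t+1}\|_F^2
\le2\|\Delta_t\|_F\bigl(\|\Delta_t\|_F-\|\Delta_{t+1}\|_F\bigr),
\]
so Lemma~\ref{lem:step} holds with $\alpha_t/2$ in place of $\alpha_t$. If $\|\Delta_0\|_F\le\sigma/12$, we obtain \eqref{eq:inv} with $3/\sigma$ in place of $3/(2\sigma)$, and hence \eqref{eq:cond}. Each optimal step lowers the loss at least as much as the step \eqref{eq:rate} with $\eta=1$. Therefore \eqref{eq:linear} holds with $\eta=1$.
\end{remark}

\section{Proof of Corollary~\ref{cor:shin}}\label{app:shin}

\begin{proof}
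Write $\kappa=\kappa(X)$, $h=h(L)$ and $\delta=\|W^{(0)}-W^*\|_F$. If $L=1$, then $A_t=I$ and $B_t=X$, so Theorem~\ref{thm:general}(a) applies with $\gamma_t=1-\eta/\kappa^2$. If $\tilde\sigma=0$, then $\delta=0$ and the error stays zero. Assume from now on that $L\ge2$ and $\tilde\sigma>0$.

Since $0<R_L<1$, we have $(1-R_L)^{2L-2}\le(1+R_L)^{-1}$. With $x=LR_L$, Bernoulli's inequality gives
\[
h\le\frac{x}{(1+R_L)^{3L}}\le\frac{x}{(1+x)^3}\le\frac4{27}<\frac16 .
\]
Next, $\tilde\sigma\le\|W^*\|\le1+\delta\le1+\tilde\sigma/c$, so $\tilde\sigma(c-1)/c\le1$. The definition of $c$ gives $q(c-1)^2=c$. Hence
\[
\kappa^2\delta\le\frac{\kappa^2\tilde\sigma}{c}=\frac{h\tilde\sigma^2}{qc}
=h\Bigl(\frac{\tilde\sigma(c-1)}{c}\Bigr)^2\le h<\frac16 .
\]
As $\kappa\ge1$, we get $\|\Delta_0\|_F\le\delta\|X\|=\kappa\delta\,\sigma_{\min}(X)\le\frac16\sigma_{\min}(X)$. Apply Theorem~\ref{thm:uniform} with $T=kL$.
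\end{proof}

\begin{thebibliography}{99}

\bibitem{Akiyama} S.~Akiyama, \emph{Block coordinate descent for neural networks provably finds global minima}, arXiv:2510.22667, 2025.

\bibitem{ACGH} S.~Arora, N.~Cohen, N.~Golowich, and W.~Hu, \emph{A convergence analysis of gradient descent for deep linear neural networks}, ICLR, 2019; arXiv:1810.02281.

\bibitem{BHL} P.~L. Bartlett, D.~P. Helmbold, and P.~M. Long, \emph{Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks}, arXiv:1802.06093, 2018.

\bibitem{DH} S.~S. Du and W.~Hu, \emph{Width provably matters in optimization for deep linear neural networks}, ICML, 2019; arXiv:1901.08572.

\bibitem{GBR} C.~Gupta, S.~Balakrishnan, and A.~Ramdas, \emph{Path length bounds for gradient descent and flow}, J. Mach. Learn. Res., 22 (2021); arXiv:1908.01089.

\bibitem{HXP} W.~Hu, L.~Xiao, and J.~Pennington, \emph{Provable benefit of orthogonal initialization in optimizing deep linear networks}, arXiv:2001.05992, 2020.

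\bibitem{Loj} S.~{\L}ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984, pp.~115--117.

\bibitem{MC} P.~Marion and L.~Chizat, \emph{Deep linear networks for regression are implicitly regularized towards flat minima}, arXiv:2405.13456, 2024.

\bibitem{OS} S.~Oymak and M.~Soltanolkotabi, \emph{Overparameterized nonlinear learning: Gradient descent takes the shortest path?}, ICML, 2019; arXiv:1812.10004.

\bibitem{Saad} Y.~Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, 2003.

\bibitem{Shin} Y.~Shin, \emph{Effects of depth, width, and initialization: A convergence analysis of layer-wise training for deep linear neural networks}, Anal. Appl., 20 (2022), pp.~73--119; arXiv:1910.05874.

\bibitem{ZLLY} J.~Zeng, T.~T.-K. Lau, S.~Lin, and Y.~Yao, \emph{Global convergence of block coordinate descent in deep learning}, arXiv:1803.00225, 2018.

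\bibitem{ZLG} D.~Zou, P.~M. Long, and Q.~Gu, \emph{On the global convergence of training deep linear ResNets}, arXiv:2003.01094, 2020.

\end{thebibliography}
\end{document}
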